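# The regimes of stochastic gradient descent in the teacher–student perceptron, from the first step to zero loss

Claude

*Autonomous unpublished manuscript*

**Significance.** Solvable descriptions of stochastic gradient descent usually assume fresh data at every step, or a bounded number of passes through the data. Neither assumption reaches the moment when a finite training set is fitted. We follow a linear classifier up to that moment and prove how its weights depend on the hyperparameters. When data thin out near the decision boundary, the analysis also shows that passing the critical batch size can make training much cheaper.

**Abstract.** Sclocchi and Wyart proposed a phase diagram for mini-batch stochastic gradient descent (SGD) on a teacher–student perceptron with the hinge loss. Their derivation replaces the training set by fresh samples and the algorithm by a diffusion. We analyse the discrete algorithm on a fixed set of $P$ points in dimension $d$. Let $\eta$ be the learning rate, $B$ the batch size, $T=\eta/B$ the temperature and $\kappa$ the margin. Let $\chi>-1$ be the exponent of the data density at the decision boundary, and $\gamma=1/(1+\chi)$. Suppose that $d$ and $P/d$ are large, that $P\le\exp(d^{1/3})$, and that $B\le P/2$ if $\chi<0$. We prove that, with any prescribed probability below one, the weight norm at zero loss is within constant factors of
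$$\eta/\sqrt d+(T+\kappa)\sqrt d\,(P/d)^\gamma .$$
The critical batch size is therefore $B^*=d(P/d)^\gamma$. We also prove two effects absent from the proposed diagram. For $\chi>0$ and $T\ge\kappa$, the number of epochs needed to fit all but $d$ points falls from order $(P/d)^{2\gamma}$ to order one as $B$ goes from a small to a large constant multiple of $B^*$. For $\chi>1$ and $B\gg d(P/d)^{2\gamma}$, there is a range of learning rates in which the final test error decays as $\eta^{-(1+\chi)(3+\chi)/2}$.

---

The perceptron trained with the hinge loss is one of the simplest models in which the outcome of SGD depends jointly on the learning rate, the batch size and the amount of data. Sclocchi and Wyart [1] argued that its final weights are set by one of three mechanisms: the gradient noise, the first step, or the margin. They predicted $\|w\|\sim TP^\gamma$ under the first mechanism, a critical temperature proportional to $\kappa$, and a critical batch size proportional to $P^\gamma$. They observed similar behaviour in deep networks.

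These predictions come from a stochastic differential equation for online learning. A central-limit heuristic suggests that the equation is valid until about $d$ points remain unfitted, and simulations extend the conclusion to zero loss. Three questions remain. *(i)* Do the scalings hold for the actual algorithm, which sees each point many times before it stops? *(ii)* What happens to the cost of training at the critical batch size? *(iii)* What is the test error when a large first step does not fit all the data?

We obtain the following answers, up to constant factors and in the parameter range of Eq. 1 below.

*Weights.* One two-sided estimate gives the final norm in the three regimes and across their boundaries, without logarithmic losses (Theorem 1).

*Training time.* Well below the critical batch size, the online law for the training error holds until $d$ points remain unfitted. For $\chi>0$ a different law holds well above it, and the cost drops by a power of $P/d$ between the two (Theorem 2).

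*Test error.* The final error is $O(d/P)$, and has exactly this order for $\chi<1$. For $\chi>1$ and very large batches it is a sum of two terms, one of which defines a new regime (Theorem 3).

### Related Works

*Descriptions of SGD.* The data model comes from [2]. The idea that noise in irrelevant directions forces the relevant weight to grow is due to [3]. The exponents of the noise-dominated regime were derived heuristically in [1], whose appendix also gives their dependence on $d$ at the breakdown of the online description.

The online perceptron was studied in [4–6]. High-dimensional limits of online SGD are proved in [7], and a noise floor and boundary layer were recently derived for online softmax classification [8]. For a reused training set, dynamical mean-field theory describes $P$ proportional to $d$ over a bounded time horizon [9, 10]. Here both $P/d$ and the number of epochs may diverge with $d$.

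*Separable data.* Our upper bounds use the distance to a scaled separator, a form of Novikoff's argument [11] that also underlies work on large step sizes [12]. For $B=1$, Novikoff's argument and a margin estimate already bound the final norm from above. Lower bounds are known on specially constructed data [13, 14]. To our knowledge, no earlier work gives matching bounds for the random model of [1] across batch sizes.

*Critical batch size.* This term usually denotes the point beyond which larger batches bring diminishing returns [15–17]. Theorem 2 shows that the threshold of [1] behaves differently.

## 1. Weights at the End of Training

### A. Perceptron Model

An input $x\in\mathbb R^d$ has label $y=\mathrm{sign}(x_1)$. The coordinate $x_1$ has density proportional to $|x_1|^\chi e^{-x_1^2/2}$, and the other coordinates are independent standard Gaussians. The training set consists of $P$ independent samples. Point $\mu$ is *unfitted* if $y^\mu w\cdot x^\mu/\sqrt d<\kappa$.

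SGD starts at $w=0$. Step $k=0,1,\dots$ draws an independent uniform subset $\mathbb B_k$ of $B$ training points. It adds $Ty^\mu x^\mu/\sqrt d$ to $w$ for each unfitted $\mu\in\mathbb B_k$.

Write $w=(w_1,w_\perp)$, and let $n_k$ be the unfitted fraction after $k$ steps. We consider the times
$$k_\varepsilon=\min\{k:n_k\le\varepsilon\},\qquad k^*=\min\{k:n_k=0\}.$$

Fix $\chi>-1$ and a failure probability $\delta\in(0,1)$. The letters $c,C$ denote positive constants that depend only on $\chi,\delta$ and may change at each occurrence. In hypotheses, $c$ is small enough and $C$ large enough. We write $X\asymp Y$ for $cY\le X\le CY$.

Throughout the paper, $\eta,\kappa>0$ are arbitrary and
$$d\ge C,\quad P\le e^{d^{1/3}},\quad \frac dP\le\varepsilon\le c,\quad 1\le B\le P,\quad B\le\frac d{2\varepsilon}\ \text{ if }\chi<0. \tag{1}$$
In statements about $k^*$ we take $\varepsilon=d/P$, so the last condition becomes $B\le P/2$. Probabilities refer to both the data and the batches.

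**Theorem 1.** *Under Eq. 1, the following hold with probability at least $1-\delta$. At step $k_\varepsilon$,*
$$w_1\asymp\|w\|\asymp\frac{\eta}{\sqrt d}+(T+\kappa)\sqrt d\;\varepsilon^{-\gamma}. \tag{2}$$
*If $T\ge\kappa$ and $B\le d\varepsilon^{-\gamma}/2$, then also $\|w_\perp\|\asymp T\sqrt d$ at that step. For $\varepsilon=d/P$, the time $k^*$ is finite and Eq. 2 holds at step $k^*$ as well.*

Define
$$B^*=d(P/d)^\gamma,\qquad \eta_c=\kappa B^*.$$
Comparing the terms of Eq. 2 gives the phase diagram at zero loss.

| Regime | Region | Order of the final norm |
|---|---|---|
| Noise-dominated | $T\ge\kappa,\ B\le B^*$ | $T\sqrt d\,(P/d)^\gamma$ |
| First-step-dominated | $B\ge B^*,\ \eta\ge\eta_c$ | $\eta/\sqrt d$ |
| Margin-dominated (the gradient descent regime of [1]) | $T\le\kappa,\ \eta\le\eta_c$ | $\kappa\sqrt d\,(P/d)^\gamma$ |

The rest of this section proves Theorem 1. We call an event *likely* if it fails with probability at most a fixed multiple of $\delta$. Each proof uses boundedly many likely events, so rescaling $\delta$ gives the stated probability.

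### B. Geometry of the Unfitted Points

Put $z_\mu=y^\mu x^\mu=(a_\mu,g_\mu)$. The variable $a_\mu>0$ is independent of $g_\mu\sim\mathcal N(0,I_{d-1})$. With $q=1+\chi=1/\gamma$, its distribution function satisfies
$$F(x)\le Cx^q\quad(x>0),\qquad F(x)\ge cx^q\quad(0<x\le1).$$

We rescale the weights as $v=w\sqrt d/T=(s,u)$, and set
$$m=\kappa d/T,\quad D=d+m,\quad\lambda=\varepsilon^{-\gamma},\quad\Lambda=(P/d)^\gamma,\quad S=B+D\lambda.$$
The algorithm becomes
$$v_{k+1}=v_k+\sum_{\mu\in A_k\cap\mathbb B_k}z_\mu,\qquad A_k=\{\mu:v_k\cdot z_\mu<m\}.$$
The sequence $s_k$ is nondecreasing, and Eq. 2 reads $s\asymp\|v\|\asymp S$.

For a vector $v$ with unfitted set $A$, write $n=|A|/P$ and $\bar n=\max(n,d/P)$. Let $\langle\cdot\rangle$ denote the average over $A$, and put
$$\vartheta=\min\{1,(\|u\|+m)/s\},$$
with $\vartheta=1$ at $v=0$. The next lemma holds for all $v$ at once, so it applies however strongly the iterates depend on the data.

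**Lemma 1** (SI Appendix 1). *There is $K\ge1$, depending only on $\chi$, for which the following event is likely. For all $v$ with $s>0$ or $v=0$:*

*(a) $d/2\le\|g_\mu\|^2\le\|z_\mu\|^2\le2d$ for all $\mu$;*

*(b) $\vartheta\le K\bar n^\gamma$;*

*(c) $\sum_{\mu\in A}(\mathbf e\cdot z_\mu)^2\le KP\bar n$ for all unit vectors $\mathbf e\in\mathbb R^d$;*

*(d) if $n\ge d/P$, then $n^\gamma\le K\langle a\rangle$ and $n^\gamma\le K\vartheta$.*

To reach zero loss we also need a vector that fits every point with a margin.

**Lemma 2** (SI Appendix 2). *Let $0<h\le c/\Lambda$, and let $\tilde u\in\mathbb R^{d-1}$ be deterministic with $\|\tilde u\|\le h$. It is likely that some $\bar u$ satisfies*
$$\|\bar u-\tilde u\|\le Ch(h\Lambda)^{q/2}\le h,\qquad a_\mu+\bar u\cdot g_\mu\ge h\quad\text{for all }\mu.$$

### C. Drift Inequality and Upper Bound

Expectations along the dynamics are conditional on a training set satisfying Lemma 1. The symbol $\mathbb E_k$ also conditions on the first $k$ steps.

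A given point lies in the batch with probability $p=B/P$, and a given pair with probability $p'\le p^2$. By (a), (c) and Cauchy–Schwarz,
$$\mathbb E_k\|v_{k+1}-v_k\|^2=(p-p')\sum_{A_k}\|z_\mu\|^2+p'\Big\|\sum_{A_k}z_\mu\Big\|^2\le Bn_k(2d+KB\bar n_k).$$
Now $B\bar n_k\le Bn_k+d$, and $v_k\cdot z_\mu<m$ on $A_k$. Thus any vector $v^\circ$ known at step $k$ satisfies
$$\mathbb E_k\|v_{k+1}-v^\circ\|^2-\|v_k-v^\circ\|^2\le Bn_k\big[K_1(D+Bn_k)-2\langle v^\circ\cdot z\rangle\big], \tag{3}$$
where $K_1=K+2$.

We also have
$$D+Bn\le2Sn^\gamma\qquad(\varepsilon\le n\le1). \tag{4}$$
Indeed, $D\le D\lambda n^\gamma$. If $\gamma\le1$, then $Bn\le Bn^\gamma$. If $\gamma>1$, Eq. 1 gives $Bn\le dn/\varepsilon\le d\lambda n^\gamma$.

Take $v^\circ=(2KK_1S,0)$. By (d) and Eq. 4, the bracket in Eq. 3 is at most $-Sn_k^\gamma\le-S/\lambda$ for $k<k_\varepsilon$. The stopped squared distance is therefore a nonnegative supermartingale, started at $CS^2$. By the maximal inequality, $\max_{k\le k_\varepsilon}\|v_k\|\le CS$ is likely. Summing the drift also gives
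$$\mathbb E\sum_{k<k_\varepsilon}Bn_k\le CS\lambda,\qquad \mathbb E\,k_\varepsilon\le\frac{CS\lambda}{B\varepsilon}. \tag{5}$$

For the end of training, let $\varepsilon=d/P$. Apply Lemma 2 with $\tilde u=0$ and $h=c/\Lambda$, and take $v^\circ=CS\,(2,\bar u)$. For $C$ large, (d) gives, whenever $n>0$,
$$\langle v^\circ\cdot z\rangle\ge CS(h+\langle a\rangle)\ge2K_1S\bar n^\gamma.$$
By Eq. 4 applied to $\bar n$, the bracket in Eq. 3 is at most $-S/\Lambda$ until step $k^*$. Before that step $n_k\ge1/P$. Hence $\max_{k\le k^*}\|v_k\|\le CS$ is likely and, given such data,
$$\mathbb E\,k^*\le CS\Lambda P/B. \tag{6}$$

### D. Noise Floor and Lower Bound

Training could finish early if $\|u_k\|$ became small even once at a late stage. An estimate of its typical size is therefore not enough. The following lemma controls it at the random time $k_\varepsilon$.

**Lemma 3** (SI Appendix 3). *If $m\le d$ and $B\le P/2$, then $\|u_{k_\varepsilon}\|\ge cd$ is likely.*

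At step $k_\varepsilon$, (b) gives $\vartheta\le K/\lambda<1$. Thus
$$s_{k_\varepsilon}\ge\lambda(\|u_{k_\varepsilon}\|+m)/K. \tag{7}$$
Moreover, $s_1$ is a sum of $B$ independent copies of $a$. If $s_1\le cB$, at least half of them are at most $2c$, which has probability at most $2F(2c)$. So $s_{k_\varepsilon}\ge s_1\ge cB$ is likely.

It remains to show that $s_{k_\varepsilon}\ge cD\lambda$.

- If $m>d$, this follows from Eq. 7.
- If $m\le d$ and $B\le P/2$, it follows from Eq. 7 and Lemma 3.
- If $m\le d$ and $B>P/2$, then $\chi\ge0$ by Eq. 1. Hence $D\lambda\le2P<4B$, and the first step suffices.

Since $s_k$ is nondecreasing, the bound persists until $k^*$. Finally, if $m\le d$ and $B\le d\lambda/2$, then $B\le P/2$ and $S\le3d\lambda$. Lemma 3, Eq. 7 and the upper bound then give $\|u_{k_\varepsilon}\|\asymp d$. This proves Theorem 1. ∎

## 2. Training Time and the Critical Batch Size

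The ratio of the two summands in Eq. 2 is
$$\Gamma=\frac{\eta}{(T+\kappa)d\,\varepsilon^{-\gamma}}=\frac B{D\lambda}.$$
The order of the norm is continuous across $\Gamma\asymp1$. The order of the training time need not be.

**Theorem 2.** *Under Eq. 1, each statement holds with probability at least $1-\delta$.*

*(i) If $\Gamma\le c$, then $k_\varepsilon\asymp\Gamma^{-1}\varepsilon^{-1-\gamma}$. Equivalently, $\eta k_\varepsilon\asymp(T+\kappa)d\,\varepsilon^{-1-2\gamma}$.*

*(ii) If $\chi>0$ and $\Gamma\ge C$, then $k_\varepsilon\le C\varepsilon^{-1+\gamma}$. Moreover, $k_\varepsilon\asymp\varepsilon^{-1+\gamma}$ if $B\le cd\varepsilon^{-2\gamma}$, and $k_\varepsilon=1$ if $B\ge Cd\varepsilon^{-2\gamma}$.*

*(iii) For $\varepsilon=d/P$, one has $k^*\le Cd\,\Gamma^{-1}\varepsilon^{-1-\gamma}$ in case (i), and $k^*\le Cd\,\varepsilon^{-1+\gamma}$ in case (ii).*

Part (i) proves the time exponent $1+2\gamma$ predicted in [1]. To see what part (ii) adds, take $\chi>0$, $T\ge\kappa$ and $\varepsilon=d/P$, so that $\Gamma\asymp B/B^*$. The number of epochs needed to fit all but $d$ points is
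$$\frac{Bk_{d/P}}P\asymp\begin{cases}(P/d)^{2\gamma},&B\le cB^*,\\[2pt] B/B^*,&CB^*\le B\le cd(P/d)^{2\gamma}.\end{cases}$$

At fixed temperature, enlarging the batch by a constant factor thus divides the total number of gradient evaluations by order $(P/d)^{2\gamma}$. For reaching zero loss, the gain is at least $c(P/d)^{2\gamma}/d$. Below $B^*$, the weight $w_1$ must grow slowly until it outweighs the noise. Above $B^*$, the first step has already made it large enough, and only $w_\perp$ needs to relax.

### A. Proof of the Time Estimates

The upper bounds for $\Gamma\le c$ follow from Eqs. 5 and 6 and Markov's inequality, because $S\le2D\lambda$.

For the lower bound in (i), Theorem 1 provides $c_1$ such that $s_{k_\varepsilon}\ge c_1D\lambda$ is likely. Set $\beta=c_1\sqrt{\delta/8}$ and $v^\circ=(\beta D\lambda,0)$. For $k<k_\varepsilon$ put $x=n_k/\varepsilon>1$. By (d), the right side of Eq. 3 is at most
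$$B\varepsilon D\,x\big[K_1+K_1Bn_k/D-2\beta x^\gamma/K\big].$$

If $\gamma\le1$, then $Bn_k/D\le\Gamma x^\gamma$, and we require $\Gamma\le\beta/(KK_1)$. If $\gamma>1$, then $Bn_k/D\le x$. In both cases the negative term dominates for large $x$, so the expression is at most $C'B\varepsilon D$ for a constant $C'$.

For $j=\lfloor\beta^2D\lambda^2/(C'B\varepsilon)\rfloor$ it follows that
$$\mathbb E\|v_{j\wedge k_\varepsilon}-v^\circ\|^2\le2\beta^2D^2\lambda^2.$$
On the event $\{k_\varepsilon\le j,\ s_{k_\varepsilon}\ge c_1D\lambda\}$, this distance is at least $c_1D\lambda/2$. The event therefore has probability at most $8\beta^2/c_1^2=\delta$. So $k_\varepsilon\ge j+1$ is likely, which proves (i).

The case $\Gamma\ge C$ is proved in SI Appendix 4. ∎

### B. Performance at Zero Loss

Let $\mathcal E$ be the probability that the final predictor misclassifies a fresh input.

**Theorem 3** (SI Appendix 5). *Under Eq. 1 with $\varepsilon=d/P$, each statement holds with probability at least $1-\delta$.*

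*(i) $\mathcal E\le Cd/P$.*

*(ii) $\mathcal E\asymp d/P$ if $\chi<1$. The same holds for every $\chi$ if $T\le\kappa$ and $\eta\le\eta_c$.*

*(iii) Let $\chi>1$ and $B\ge Cd(P/d)^{2\gamma}$. For $\eta_c\le\eta\le cd^\gamma\eta_c$,*
$$\mathcal E\asymp\Big(\frac dB\Big)^{(1+\chi)/2}+\frac dP\Big(\frac{\eta_c}\eta\Big)^{(1+\chi)(3+\chi)/2}. \tag{8}$$
*For $\eta\ge Cd^\gamma\eta_c$, Eq. 8 holds without its second term.*

The dependence on $B$ in the first term was predicted in [1] for runs that stop after one step. Theorem 3 does not require this.

The scale $\eta\sim\kappa P^\gamma$ of [1] splits into two once the dimension is tracked. The first step controls the norm from $\eta_c$ onwards, but the margin can affect the error up to $d^\gamma\eta_c$. Between these scales, the second term of Eq. 8 dominates as long as $(\eta/\eta_c)^{3+\chi}\le B/[d(P/d)^{2\gamma}]$.

## 3. Conclusion

In the range of Eq. 1, the three scalings of the weight norm proposed in [1] hold for discrete multi-pass SGD at zero loss. For $\chi>0$, the critical batch size also marks a polynomial drop in the cost of fitting all but $d$ points. For $\chi>1$, the test error has a further regime that the norm does not reveal.

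Several points remain open. Our constants are not sharp, and our upper bounds on $k^*$ exceed those on $k_{d/P}$ by a factor $d$. For $\chi\ge1$, outside the regions of Theorem 3(ii) and (iii), we have no matching lower bound on the final test error. We make no claim about deep networks.

---

## SI Appendix

### 1. Uniform geometry of the training set

We prove Lemma 1. In this section constants depend only on $\chi$, and all exceptional probabilities tend to zero as $d\to\infty$. Write $\hat u=u/\|u\|$, or any unit vector if $u=0$.

We use the grid of scales $x=2^j/\Lambda\le4$, $j\ge0$. On this grid $Px^q=2^{jq}d$, so failure probabilities $e^{-cPx^q}$ sum to $O(e^{-cd})$.

*Proof of (a).* Gaussian tail bounds and a union bound give failure probability $CPe^{-cd}$.

*Proof of (b).* The Vapnik–Chervonenkis inequality [18] applies to $N\ge d$ independent identically distributed points in $\mathbb R^{d-1}$. It states that the empirical frequencies of all half-spaces are within $t$ of their probabilities, except with probability $8(eN/d)^de^{-Nt^2/32}$.

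Take a grid point $x\le1$ with $Px^q\ge C_0d$, where $C_0$ is large. By Chernoff's bound, at least $cPx^q$ indices have $a_\mu<x$, except with probability $e^{-cPx^q}$. Condition on the $a_\mu$ and apply the inequality to these $g_\mu$, with $t=0.05$. A standard Gaussian is below $-1$ with probability greater than $0.15$. So, simultaneously for all such $x$ and all unit $\mathbf e$,
$$\#\{\mu:a_\mu<x,\ \mathbf e\cdot g_\mu\le-1\}\ge cPx^q.$$

If $s>0$, $x\le\vartheta$ and $\mathbf e=\hat u$, these points are unfitted, because $sa_\mu+u\cdot g_\mu<s\vartheta-\|u\|\le m$. Choosing the largest grid point below $\vartheta$ shows that either $n\ge c\vartheta^q$ or $\vartheta\le2C_0^\gamma/\Lambda$. Both imply (b). At $v=0$ we have $n=1$.

*Proof of (c).* We first show that, for all grid points $x$ and all $\mathbf e\in\mathbb R^{d-1}$ with $\|\mathbf e\|\le1$,
$$\sum_{\mu=1}^P\big(1+|\mathbf e\cdot g_\mu|-a_\mu/x\big)_+^2\le CPx^q. \tag{S1}$$
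The left side is convex in $\mathbf e$. If $\mathcal N$ is a $1/2$-net of the sphere with at most $5^d$ points, the unit ball lies in the convex hull of $2\mathcal N$. It therefore suffices to consider $\mathbf e\in2\mathcal N$.

For such a vector, let $W=1+|\mathbf e\cdot g|$ and let $X$ be one summand. Then
$$\mathbb E\,e^{X/32}\le1+\mathbb E\big[e^{W^2/32}F(xW)\big]\le1+Cx^q.$$
For a large enough constant in Eq. S1, the exponential Markov inequality gives failure probability at most $e^{-3Px^q}$. This absorbs the union over the net and the grid.

Suppose now that $\vartheta<1$, and let $x$ be the smallest grid point with $x\ge2\vartheta$. By (b), $x^q\le C\bar n$. Every unfitted point has $a_\mu\le\vartheta(1+|\hat u\cdot g_\mu|)$, and hence
$$a_\mu/x\le1+|\hat u\cdot g_\mu|-a_\mu/x.$$
Eq. S1 gives $\sum_A(a_\mu/x)^2\le CPx^q$. For any $\|\mathbf e\|\le1$,
$$|\mathbf e\cdot g_\mu|\le(1+|\mathbf e\cdot g_\mu|-a_\mu/x)_++a_\mu/x,$$
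so also $\sum_A(\mathbf e\cdot g_\mu)^2\le CPx^q$. Since $x\le4$, these two bounds give (c).

If $\vartheta=1$, then $\bar n\ge c$ by (b). In this case (c) follows from $\sum_\mu a_\mu^2\le CP$ and the standard bound $C\sqrt P$ on the operator norm of the Gaussian matrix $(g_\mu)$.

*Proof of (d).* For each integer $j\in[d,P]$, the number of indices with $a_\mu\le c(j/P)^\gamma$ has mean at most $j/4$. It exceeds $j/2$ with probability at most $e^{-j/12}$. Take a union bound over $j$, and then $j=|A|$. This gives $\langle a\rangle\ge cn^\gamma$.

If $\vartheta<1$, then (c) gives $\langle a\rangle\le\vartheta(1+\langle|\hat u\cdot g|\rangle)\le C\vartheta$, which yields the second inequality. If $\vartheta=1$, that inequality is trivial. ∎

### 2. A nearby vector that fits all the data

We prove Lemma 2 with Gordon's comparison theorem, whose use for perceptron feasibility follows [20]. We need it in the following form [19]. Let $G$ be a standard Gaussian matrix, let $\xi,\xi'$ be independent standard Gaussian vectors, and let $\psi$ be continuous. For $\alpha,p$ ranging over compact sets,
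$$\mathbb P\Big(\min_\alpha\max_p\,[\alpha^\top Gp+\psi(\alpha,p)]<0\Big)\le2\,\mathbb P\Big(\min_\alpha\max_p\,[\|\alpha\|\,\xi'\cdot p+\|p\|\,\xi\cdot\alpha+\psi(\alpha,p)]\le0\Big).$$

Set $r=C'h(h\Lambda)^{q/2}$. We choose $C'$ large, and then $h\Lambda$ small enough that $r\le h$. Let the rows of $G$ be the projections of the $g_\mu$ on a $(d-2)$-dimensional subspace orthogonal to $\tilde u$. The numbers $b_\mu=h-a_\mu-\tilde u\cdot g_\mu$ are independent of $G$.

We seek $p$ in this subspace with $\|p\|\le r$ and $Gp\ge b$ coordinatewise; then $\bar u=\tilde u+p$ works. If no such $p$ exists, the minimax theorem gives a unit vector $\alpha\ge0$ with $r\|G^\top\alpha\|<\alpha\cdot b$.

Apply the comparison conditionally on $b$, with unit $\alpha\ge0$, $\|p\|=r$ and $\psi=-\alpha\cdot b$. The failure probability is at most
$$2\,\mathbb P\big(\|(b-r\xi)_+\|\ge r\|\xi'\|\big).$$

The variable $X=h-\tilde u\cdot g_\mu-r\xi_\mu$ is independent of $a_\mu$. It is Gaussian with mean $h$ and variance at most $2h^2$. Thus
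$$\mathbb E(X-a_\mu)_+^2\le\mathbb E[X_+^2F(X_+)]\le Ch^{q+2}.$$
By Markov's inequality, the failure probability is at most
$$2\,\mathbb P(\|\xi'\|^2<d/2)+\frac{CPh^{q+2}}{r^2d}\le2e^{-cd}+\frac{C}{C'^2}.\qquad∎$$

### 3. The noise floor

We prove Lemma 3 by revealing each batch one point at a time.

*Reduction to single updates.* At each step $k<k_\varepsilon$, first reveal $N_k=|A_k\cap\mathbb B_k|$. Call the step *crowded* if $N_k>\frac34|A_k|$. If it is not crowded, draw its $N_k$ points successively from $A_k$ without replacement and append them to a list. End the list at $k_\varepsilon$ or at the first crowded step. Let $J$ be its length.

We have $|A_k|>d$ and $B/P\le1/2$. By Hoeffding's hypergeometric bound [21], a step is crowded with conditional probability at most $e^{-d/8}$. Since $m\le d$, Eq. 5 bounds both $\mathbb Ek_\varepsilon$ and $\mathbb EJ$ by $CP^{2+2\gamma}$. As $P\le e^{d^{1/3}}$, it is likely that no step is crowded and that $J\le e^{d^{2/5}}$.

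Extend the list indefinitely with independent vectors $(0,g)$, where $g$ is uniform on the sphere of radius $\sqrt d$. Call its entries $z^j=(a^j,g^j)$, and put $x_j=g^1+\dots+g^j$.

Given everything revealed before it, each original entry is uniform on at least a quarter of the current $A_k$. Lemma 1(a,c) therefore gives, with $\omega=2\sqrt K$,
$$d/2\le\|g^j\|^2\le2d,\qquad\mathbb E[(\mathbf e\cdot z^j)^2\mid\text{past}]\le\omega^2\quad\text{for all unit }\mathbf e. \tag{S2}$$
The added entries satisfy the same bounds.

*The list is long.* By Eq. S2,
$$\mathbb E\|x_j\|^2\le\mathbb E\|x_{j-1}\|^2+2\omega(\mathbb E\|x_{j-1}\|^2)^{1/2}+2d.$$
By induction, $\mathbb E\|x_j\|^2\le4jd$ for $j\le d/(4\omega^2)$. Hence, for $\beta\le1/(4\omega^2)$,
$$\mathbb E\sum_{i\le\beta d}\Big(\frac{a^i}{\sqrt{id}}+\frac{|x_{i-1}\cdot g^i|}{id}\Big)\le6\omega\sqrt\beta.$$

Fix $\beta$ so small that the sum is likely to be at most $1/8$. On that event, every $1\le j\le\beta d$ satisfies
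$$\sum_{i\le j}a^i\le\frac{\sqrt{jd}}8,\qquad\|x_j\|^2\ge\frac{jd}2-\frac{jd}4=\frac{jd}4.$$
In particular $\|x_j\|>\sum_{i\le j}a^i$.

If no step is crowded, then $v_{k_\varepsilon}=\sum_{i\le J}z^i$ with $J\ge1$. Eq. 7, which uses only Lemma 1, gives $\|u_{k_\varepsilon}\|<s_{k_\varepsilon}$. Thus $J>\beta d$.

*The partial sums then stay large.* We use an exponential drift argument, as in [22]. Put
$$Y_j=(144^2+\|x_j\|^2/d)^{1/2},\qquad\Delta=Y_{j+1}-Y_j,\qquad\Xi=Y_{j+1}^2-Y_j^2.$$
Then $|\Delta|\le\sqrt2$ and $\Xi=(\|g^{j+1}\|^2+2x_j\cdot g^{j+1})/d$.

Suppose that $\|x_j\|\le d/(8\omega)$, so that $144\le Y_j\le\sqrt d$ for large $d$. Conditionally on the past, Eq. S2 gives $\mathbb E\Xi\ge1/4$ and $\mathbb E\Xi^2\le6$. We have $|\Delta|\le|\Xi|/Y_j$ and $\Delta=(\Xi-\Delta^2)/(2Y_j)$. Using $e^{-\Delta}\le1-\Delta+\Delta^2$, we obtain
$$\mathbb E[e^{-\Delta}\mid\text{past}]\le1-\frac1{8Y_j}+\frac9{Y_j^2}\le1-\frac1{16\sqrt d}.$$

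If instead $\|x_j\|>d/(8\omega)$, then $Y_{j+1}\ge\sqrt d/(8\omega)-\sqrt2$. Combining the two cases,
$$\mathbb Ee^{-Y_{j+1}}\le\Big(1-\frac1{16\sqrt d}\Big)\mathbb Ee^{-Y_j}+e^{\sqrt2-\sqrt d/(8\omega)}.$$

So there is a constant $c'>0$ with $\mathbb Ee^{-Y_j}\le e^{-4c'\sqrt d}$ for all $j\ge\beta d$. Markov's inequality gives $\mathbb P(Y_j\le2c'\sqrt d)\le e^{-2c'\sqrt d}$. By a union bound, it is likely that $\|x_j\|\ge c'd$ for all $\beta d\le j\le e^{d^{2/5}}$. Taking $j=J$ proves the lemma. ∎

### 4. Dynamics after a large first step

We prove Theorem 2 for $\chi>0$ and $\Gamma\ge C$. Put $\sigma=B\,\mathbb E[a]/4$. Since $B\ge d$ is large and $u_1\sim\mathcal N(0,BI_{d-1})$, it is likely that
$$s_1\ge2\sigma,\qquad dB/2\le\|u_1\|^2\le2dB. \tag{S3}$$
Expectations below are also conditional on such a first step. By Theorem 1, there is a constant $C_1\ge1$ such that $s_{k_\varepsilon}\le C_1B$ is likely.

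*Preliminary bounds.* Let $n_0$ be a small constant depending only on $\chi$, and take $\varepsilon$ much smaller than $n_0$. Since $m\le B/\lambda$, Lemma 1(d,b) gives, for $k\ge1$,
$$n_k>\varepsilon\ \Longrightarrow\ Bn_k^\gamma\le K_2(\|u_k\|+B/\lambda), \tag{S4}$$
$$n_k\le n_0,\ s_k\le C_1B\ \Longrightarrow\ \|u_k\|\le KC_1B\bar n_k^\gamma. \tag{S5}$$
Here $K_2$ depends only on $\chi$. By Eq. S4, $n_k>n_0$ forces $\|u_k\|\ge c_0B$ for a constant $c_0>0$.

Because $\gamma<1$, we can choose $n_0$ so that $K_1Bn\le\sigma n^\gamma/K$ for $n\le n_0$. Then $K_1Bn\le K_1d+\sigma\langle a\rangle$ for $0<n\le n_0$: use (d) if $n\ge d/P$, and $Bn\le d$ otherwise.

Apply Eq. 3 with $v^\circ=(s_k,u^\circ)$. For $k\ge1$ and $0<n_k\le n_0$,
$$\mathbb E_k\|u_{k+1}-u^\circ\|^2-\|u_k-u^\circ\|^2\le Bn_k\big[2K_1D-\sigma\langle a\rangle-2\langle\sigma a+u^\circ\cdot g\rangle\big]. \tag{S6}$$
In particular, this drift is at most $-Bn_kH$ whenever
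$$\sigma a_\mu+u^\circ\cdot g_\mu\ge H\ge2K_1D\quad\text{for all }\mu. \tag{S7}$$

*Upper bound on $k_\varepsilon$.* Let $\tau$ be the first $k\ge1$ at which $n_k\le\varepsilon$, or $n_k>n_0$, or $s_k>C_1B$. For $1\le k<\tau$ we have $D\le Bn_k^\gamma/\Gamma$. Eq. S6 with $u^\circ=0$ and (d) then bound the drift of $\|u_k\|^2$ by $-cB^2n_k^{1+\gamma}$.

By the maximal inequality, $n_\tau>n_0$ has probability at most $2d/(c_0^2B)\le C/\Gamma$. With the choice of $C_1$, this makes $\tau=k_\varepsilon$ likely.

Set $\psi_k=\|u_k\|^2/B^2+\lambda^{-2}$ and $f_k=\mathbb E[\psi_k\mathbf 1_{\tau>k}]$. Before $\tau$, Eq. S5 gives $\psi_k\le Cn_k^{2\gamma}$. The drift bound and Jensen's inequality yield
$$f_{k+1}\le f_k-cf_k^{1+\chi/2}.$$
As long as $f_k>0$, the quantity $f_k^{-\chi/2}$ therefore grows by at least $c\chi/2$ per step. Hence
$$\mathbb P(\tau>k+1)\le\lambda^2f_{k+1}\le C\lambda^2k^{-2/\chi}.$$
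So $k_\varepsilon\le C\lambda^\chi=C\varepsilon^{-1+\gamma}$ is likely.

*Lower bound on $k_\varepsilon$.* Put $R=KC_1B/\lambda\ge d$. By Eq. S5, $\|u_{k_\varepsilon}\|\le R$ is likely. If $B\le cd\lambda^2$, then $\|u_1\|\ge2R$. The variable $U_k=\min(\|u_k\|,2R)$ must then fall by at least $R$.

We claim that, for $1\le k<\tau$,
$$\mathbb E_k(U_k-U_{k+1})_+\le CB\varepsilon. \tag{S8}$$
Let $X_k=\sum_{A_k\cap\mathbb B_k}|\hat u_k\cdot g_\mu|$. Then $\|u_{k+1}\|\ge\|u_k\|-X_k$, and (c) gives $\mathbb E_kX_k\le\sqrt KBn_k$.

If $\|u_k\|\le4R$, Eq. S4 gives $n_k\le C\varepsilon$, and the claim follows. If $\|u_k\|>4R$, then $U_k$ can decrease only when $X_k\ge\|u_k\|/2$. For $n_0$ small, Eq. S4 gives
$$\mathbb E_kX_k\le2\sqrt KK_2n_0^{1-\gamma}\|u_k\|\le\|u_k\|/4.$$
The summands of $X_k$ lie in $[0,\sqrt{2d}]$. Chernoff's bound remains valid for sampling without replacement [21, Theorem 4], so a decrease has probability at most
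$$\exp\big(-\|u_k\|/(12\sqrt{2d})\big)\le e^{-\sqrt d/5}\le\varepsilon.$$
Its size is at most $2R\le CB$. This proves Eq. S8.

By Markov's inequality, a total decrease of $R$ by step $k\wedge\tau$ has probability at most $CkB\varepsilon/R\le Ck\varepsilon\lambda$. So $k_\varepsilon\ge c\varepsilon^{-1+\gamma}$ is likely.

*One step.* If $n_1>\varepsilon$, then (d) and Eq. S3 give $\lambda^{-1}\le C\big(\sqrt{d/B}+(\Gamma\lambda)^{-1}\big)$. This is impossible when $\Gamma$ and $B/(d\lambda^2)$ are large enough.

*Upper bound on $k^*$.* Let $\varepsilon=d/P$. Take $\bar u$ from Lemma 2 with $\tilde u=0$ and $h=c/\Lambda$. For $\Gamma$ large, $u^\circ=\sigma\bar u$ satisfies Eq. S7 with $H=\sigma h$.

It is likely that $\|u_{k_\varepsilon}-u^\circ\|\le CB/\Lambda$. From that step on, the squared distance has drift at most $-BH/P$ until $n_k=0$ or $n_k>n_0$. The second exit requires a distance of at least $c_0B/2$, so it has probability at most $C/\Lambda^2$. The expected number of further steps before either exit is at most
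$$\frac{C(B/\Lambda)^2}{BH/P}\le\frac{CP}\Lambda=Cd\,\varepsilon^{-1+\gamma}.$$
Markov's inequality completes the proof of Theorem 2. ∎

### 5. Test error

We prove Theorem 3. Write $(s,u)=v_{k^*}$ and $\theta=\|u\|/s$. Lemma 1(b) gives $\theta\le K/\Lambda<1$. For a standard Gaussian $\xi$,
$$\mathcal E=\mathbb E_\xi F(\theta\xi_+)\asymp\theta^q.$$
This proves (i). By Theorem 1 we also have $s\asymp S$.

#### A. Lower bound from the margin

Suppose that $P(m/S)^q\ge C$. Let $\bar s=CS$ be the likely upper bound on $s$, and let $I=\{\mu:a_\mu\le m/(2\bar s)\}$. This set is independent of the $g_\mu$. By Chernoff's and Markov's inequalities, it is likely that
$$|I|\ge cP(m/S)^q,\qquad\Big\|\sum_Ig_\mu\Big\|^2\le Cd|I|.$$
At zero loss, $u\cdot g_\mu\ge m/2$ for every $\mu\in I$. Summing over $I$ gives
$$\|u\|\ge cm\sqrt{|I|/d}\ge cm(m\Lambda/S)^{q/2}. \tag{S9}$$

If $S\asymp m\Lambda$, the hypothesis holds for large $d$, and Eq. S9 gives $\theta\ge c/\Lambda$. This covers the case $T\le\kappa$, $\eta\le\eta_c$ of (ii). It also proves (iii) when $\eta/\eta_c$ lies between $1$ and any fixed constant, since both sides of Eq. 8 then have order $d/P$.

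#### B. Very large batches

For the rest of (iii), we may assume that both $B/(d\Lambda^2)$ and $B/(m\Lambda)=\eta/\eta_c$ are large. SI Appendix 4 then applies, and $s\asymp B$.

We first remove the dependence between $u_1$ and the data. Let $\zeta\sim\mathcal N(0,BI_{d-1})$ be independent of everything else, and define
$$g'_\mu=g_\mu+\mathbf 1_{\mu\in\mathbb B_0}\,(\zeta-u_1)/B.$$
The mean of a Gaussian sample is independent of its residuals. So, given $\mathbb B_0$, the $g'_\mu$ are independent standard Gaussians, independent of $u_1$ and of the $a_\mu$. It is likely that $\|\zeta\|^2\le2dB$, and then
$$\|g'_\mu-g_\mu\|\le2\sqrt{2d/B}\le1/4.$$

Set $h=L(\sqrt{d/B}+m/B)$. Choose $L$, depending only on $\chi$, so that $\|u_1\|/\sigma\le h$ and $\sigma h/2\ge2K_1D$. Our hypotheses make $h\Lambda$ as small as needed.

Condition on $\mathbb B_0$ and $u_1$, and apply Lemma 2 to $(a_\mu,g'_\mu)$ with $\tilde u=u_1/\sigma$. Since $\|\bar u\|\le2h$, we obtain $a_\mu+\bar u\cdot g_\mu\ge h/2$ for all $\mu$. Thus $u^\circ=\sigma\bar u$ satisfies Eq. S7.

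The process $\|u_k-u^\circ\|^2$ for $k\ge1$, stopped when $n_k>n_0$, is therefore a supermartingale. It is likely to stay below $\delta^{-1}\|u_1-u^\circ\|^2$. In that case $\|u_k\|\le CBh<c_0B$ throughout, so it is never stopped. With $M=m(m\Lambda/B)^{q/2}$, we conclude that
$$\|u-u_1\|\le CBh(h\Lambda)^{q/2}\le\tfrac14\sqrt{dB}+CM.$$
Together with Eq. S3, this gives
$$\tfrac14\sqrt{dB}-CM\le\|u\|\le2\sqrt{dB}+CM. \tag{S10}$$

Note that $P(m/B)^q=d(\eta_c/\eta)^q$. If $\eta\le cd^\gamma\eta_c$, Eq. S9 applies and gives $\|u\|\ge cM$. With Eq. S10, we get $\|u\|\asymp\sqrt{dB}+M$. Dividing by $s\asymp B$ and raising to the power $q$ gives Eq. 8.

If $\eta\ge Cd^\gamma\eta_c$, then $M\le m/\sqrt d\le BP^{-\gamma}/\sqrt d$. There are two cases.

- If $B\le d^{3/2}P^{2\gamma}$, then $M\le d^{-1/4}\sqrt{dB}$. Eq. S10 gives $\|u\|\asymp\sqrt{dB}$.
- Suppose that $B>d^{3/2}P^{2\gamma}$. A point unfitted after the first step must satisfy $\sigma a_\mu+u_1\cdot g'_\mu<m+4d$. Given $u_1$, the expected number of such points is at most $CP(m/B)^q+CP(d/B)^{q/2}\le\delta$. So it is likely that $k^*=1$ and $u=u_1$.

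This proves (iii).

#### C. Lower bound for $\chi<1$

We use Fano's inequality in its standard form. If one of $N$ laws $\mathbb P_i$ is chosen uniformly, any randomized test identifies it with probability at most
$$\frac{\max_i\mathrm{KL}(\mathbb P_i\|\mathbb Q)+\log2}{\log N},$$
for every reference law $\mathbb Q$.

For a unit teacher $\mathbf e$, the vector $z$ has density $f_{\mathbf e}(z)=c_\chi(\mathbf e\cdot z)^\chi\,\mathbf 1_{\mathbf e\cdot z>0}\,\varphi(z)$, where $\varphi$ is the standard Gaussian density. Put $\phi=1/\Lambda$. SGD commutes with rotations. Hence the probability $p_\nu$ that it ends with $\big\|w/\|w\|-\mathbf e\big\|<\nu\phi$ is the same for all teachers.

Consider the teachers $\mathbf e=(\sqrt{1-\phi^2},\phi\,\mathbf e')$, with $\mathbf e'$ in a $2\nu$-separated subset of the unit sphere of $\mathbb R^{d-1}$. By a volume bound, this set can have $N\ge(c/\nu)^{d-2}$ elements.

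Define
$$\ell(x)=\begin{cases}\chi\log x,&x\ge\phi,\\ \chi\log\phi+(x-\phi)/\phi,&x<\phi.\end{cases}$$
This function is $1/\phi$-Lipschitz. Let $Q$ be the normalization of $c_\chi e^{\ell(z_1)}\varphi(z)$, whose total mass is at most $1+C\phi^q$. Here $z_1$ is the first coordinate of $z$.

Under $f_{\mathbf e}$, put $a=\mathbf e\cdot z$. Then $z_1=a+\Delta$, where $\Delta=(\sqrt{1-\phi^2}-1)a+\phi\xi$ and $\xi$ is a standard Gaussian independent of $a$. Thus
$$\mathrm{KL}(f_{\mathbf e}\|Q)\le C\phi^q+\mathbb E[\chi\log a-\ell(a+\Delta)].$$

For $a\le2\phi$, the conditional mean of the bracket is at most $|\log(a/\phi)|+C$. This range contributes at most $C\phi^q$.

For $a>2\phi$, use Taylor's formula when $\Delta\ge-a/2$ and the Lipschitz bound otherwise. They give
$$\Big|\ell(a+\Delta)-\chi\log a-\frac{\chi\Delta}a\Big|\le\frac C{a^2}\Big(\Delta^2+\frac{|\Delta|^3}\phi\Big).$$
Since $|\mathbb E[\Delta\mid a]|\le\phi^2a$, the conditional mean of the bracket is at most $C\phi^2(1+a)^3/a^2$. Because $\chi<1$, its integral over $a>2\phi$ is at most $C\phi^2\phi^{\chi-1}=C\phi^q$.

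The divergence for $P$ samples is therefore at most $CP\phi^q=Cd$. Apply Fano's inequality to the test that returns the teacher nearest to $w/\|w\|$. It gives $p_\nu\le C/\log(c/\nu)$, which is at most $\delta$ for a small constant $\nu$. Hence $\theta\ge\nu/\Lambda$ is likely, and $\mathcal E\ge cd/P$. This completes the proof of Theorem 3. ∎
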